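\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}

\title{Norm Preservation via Downsampled Matrix -- A Block-Wise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast binary embedding of Hsieh, Lu, and Pei shortens a randomized signal from $N$ to $M$ entries before applying a circulant matrix.
Their main theorem bounds the probability that this step distorts the norm of a sparse signal, and its proof goes through an occupancy lemma.
We give a shorter proof that needs no such lemma.
The shortened signal is a sum of $N/M$ blocks, so a large distortion forces a large inner product between two blocks, and one union bound finishes the argument.
The theorem is recovered for all parameters, and its failure probability at the $f^{th}$ distortion level is divided by $\binom{N/M}{2}^{f-1}$.
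\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}
Binary embedding replaces long real vectors by short codes whose Hamming distances reflect the angles between the vectors.
Charikar \cite{Charikar} obtains such codes from a Gaussian matrix, and Yu {\em et al.} \cite{Yu} from a circulant matrix, which is faster to apply.
Hsieh, Lu, and Pei \cite{HLP} lower the cost to $O(N+M\log M)$ by inserting a randomized downsampling step.
Their main result, \cite[Theorem 3]{HLP}, says that this step nearly preserves the norm of a sparse binary signal.
A companion result, \cite[Theorem 2]{HLP}, treats exact preservation for real signals.

The downsampling step is a relative of feature hashing \cite{Weinberger}, for which Freksen {\em et al.} \cite{FKL} give tight asymptotic bounds.
Those bounds concern independently hashed coordinates and do not give the explicit probabilities of \cite{HLP}.
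Li and Li \cite{OPORP} study the same random matrix as \cite{HLP} under the name OPORP and compute the variances of the resulting estimators.
The only earlier proof of \cite[Theorem 3]{HLP} that we know is the original one, so we compare with it.

Splitting a dependent sum into groups of terms with disjoint variables is a classical device.
Hoeffding \cite{Hoeffding} used it for $U$-statistics, and it underlies the method of R\"odl and Ruci\'nski of breaking a sum into matchings, surveyed in \cite{JR}.
Our proof is an elementary instance of this idea.

\subsection{Contributions of This Paper}
The proof in \cite{HLP} groups the cross terms of the squared norm by output entry.
It introduces the number of non-zero inputs received by each output, proves a lemma on how many of these numbers exceed one, and then maximizes the distortion over the configurations that remain.
We group the same terms by pair of input blocks. This has three effects:
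(i) The occupancy numbers, the lemma, and the maximization give way to one identity and the pigeonhole principle.
(ii) One argument covers both theorems and both sides of the norm inequality.
(iii) The union bound chooses one pair of blocks instead of $f$ pairs, so the conclusion is stronger.

What we retain from \cite{HLP} is the use of a union bound over sets of $2f$ positions, followed by Stirling's formula.

\section{Notations}
Bold letters denote vectors and matrices, and $(\bm{u})_k$ is entry $k$ of $\bm{u}$, counted from $0$.
As in \cite{HLP}, $M$ divides $N$. We write
$$L=\frac{N}{M},\qquad g=\binom{L}{2},$$
and assume $L\geq 2$, since nothing is downsampled when $L=1$.
A signal is $K$-sparse if it has exactly $K$ non-zero entries.
Every probability refers to a fixed signal and a random matrix.
These are the conventions used in the proofs of \cite{HLP}.
A $1$-sparse signal is never distorted, so we take $K\geq 2$.

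\section{Proposed Proof}
We first write the downsampling step in block form and then derive the theorem from that form.

\subsection{Block Form of Projection Matrix}
The embedding of \cite{HLP} is $\mathrm{sign}(\bm{D\Phi Rx})$.
The matrix $\bm{R}$ gives random signs to the entries of $\bm{x}\in\mathbb{R}^N$ and permutes them uniformly at random.
The matrix $\bm{\Phi}\in\mathbb{R}^{M\times N}$ acts by
$$(\bm{\Phi y})_k=\sum_{a=0}^{L-1}(\bm{y})_{aM+k},\qquad 0\leq k<M.$$
The circulant matrix $\bm{D}$ does not enter the theorems considered here.

Cut $\bm{Rx}$ into consecutive blocks $\bm{y}_0,\dots,\bm{y}_{L-1}\in\mathbb{R}^M$.
Then $\bm{\Phi Rx}=\sum_a\bm{y}_a$ and $\|\bm{x}\|_2^2=\sum_a\|\bm{y}_a\|_2^2$, so
\begin{equation}\label{eq:blocks}
\|\bm{\Phi Rx}\|_2^2-\|\bm{x}\|_2^2=2\sum_{a<b}\langle\bm{y}_a,\bm{y}_b\rangle .
\end{equation}
The sum has $g$ terms.

\subsection{Norm-Preserving Property Based on Sparsity}
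For an integer $f$ with $1\leq f\leq K/2$, the two failure bounds of \cite{HLP} are
$$B_f=\binom{M}{f}g^f\binom{N-2f}{K-2f}\Big/\binom{N}{K},
\qquad
B_f'=\frac{1}{\sqrt{2\pi f}}\left(\frac{eK^2}{2Mf}\right)^f.$$
The statement to be proved is the following, where part (b) is the main theorem.

\begin{theorem}[{\cite[Theorems 2 and 3]{HLP}}]\label{thm:HLP}
Let $\bm{x}\in\mathbb{R}^N$ be $K$-sparse.
\begin{enumerate}
\item[(a)] $\|\bm{\Phi Rx}\|_2^2=\|\bm{x}\|_2^2$ with probability at least $1-B_1\geq 1-B_1'$.
\item[(b)] If $\bm{x}\in\{0,1\}^N$ and $\delta_K=2g(f-1)/K$ for an integer $1\leq f\leq K/2$, then
$$(1-\delta_K)\|\bm{x}\|_2^2\leq\|\bm{\Phi Rx}\|_2^2\leq(1+\delta_K)\|\bm{x}\|_2^2$$
with probability at least $1-B_f\geq 1-B_f'$.
\end{enumerate}
\end{theorem}

We prove it in a stronger form.

\begin{theorem}\label{thm:new}
For every $K$-sparse $\bm{x}\in\mathbb{R}^N$ and every integer $1\leq f\leq K/2$,
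$$P\Big\{\,\big|\,\|\bm{\Phi Rx}\|_2^2-\|\bm{x}\|_2^2\,\big|>2g(f-1)\|\bm{x}\|_\infty^2\Big\}
\;\leq\;\frac{B_f}{g^{f-1}}\;\leq\; B_f\;\leq\; B_f'.$$
\end{theorem}

Theorem \ref{thm:HLP}(a) is the case $f=1$.
Theorem \ref{thm:HLP}(b) is the case $\bm{x}\in\{0,1\}^N$, where the threshold equals $2g(f-1)=\delta_K\|\bm{x}\|_2^2$.

\begin{proof}
Scale $\bm{x}$ so that $\|\bm{x}\|_\infty=1$, and suppose the event occurs.
By Eq.~(\ref{eq:blocks}), one of the $g$ pairs $a<b$ has $|\langle\bm{y}_a,\bm{y}_b\rangle|>f-1$.
Each term of this inner product lies in $[-1,1]$, so $\bm{y}_a$ and $\bm{y}_b$ are both non-zero at some $f$ common indices.

There are $g\binom{M}{f}$ choices of the pair and the indices, and each choice prescribes $2f$ distinct positions of $\bm{Rx}$.
The support of $\bm{Rx}$ is a uniformly random set of $K$ positions, so it contains the prescribed ones with probability
$$p=\binom{N-2f}{K-2f}\Big/\binom{N}{K}=\prod_{i=0}^{2f-1}\frac{K-i}{N-i}\leq\left(\frac{K}{N}\right)^{2f}.$$
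Hence the event has probability at most $g\binom{M}{f}p=B_f/g^{f-1}$.

The other two inequalities follow from $1\leq g\leq N^2/(2M^2)$ and Stirling's bound $f!\geq\sqrt{2\pi f}\,(f/e)^f$, valid for all integers $f\geq1$ \cite{Robbins}:
\[
\frac{B_f}{g^{f-1}}\leq B_f\leq\frac{M^f}{f!}\left(\frac{N^2}{2M^2}\right)^f\left(\frac{K}{N}\right)^{2f}
=\frac{1}{f!}\left(\frac{K^2}{2M}\right)^f\leq B_f'. \qedhere
\]
\end{proof}

Both theorems are now proved. The remarks below are not needed for the proof.

The gain of $g^{f-1}$ cannot be obtained by sharpening \cite[Lemma 1]{HLP}.
That lemma bounds by $B_f$ the probability that at least $f$ outputs each receive two or more non-zero inputs.
For $K=2f$, exactly $\binom{M}{f}g^f$ supports have this property, so the lemma is an equality.
Also, \cite{HLP} passes from $B_f$ to $B_f'$ by an approximation for large $N$, whereas each inequality above holds for every $N$.

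It is suggested in \cite{HLP}, without proof, that binary signals are the worst case.
Theorem \ref{thm:new} does extend the binary bound to all real signals, with the error measured against $\|\bm{x}\|_\infty^2$.
Theorem \ref{thm:HLP}(b) as written does not extend, because two large entries may collide, a familiar obstruction in feature hashing (cf.\ \cite{FKL}).
To see this, take $N=2M\geq 8$, $K=4$, and $f=2$, so that $\delta_K=\frac12$ and $B_2=\frac{3}{(N-1)(N-3)}$.
Let $\bm{x}=[1,1,t,t,0,\dots,0]$ with $0\leq t\leq\frac12$.
The two ones reach the same output with probability $\frac{1}{N-1}>B_2$, and then
$$\big|\,\|\bm{\Phi Rx}\|_2^2-\|\bm{x}\|_2^2\,\big|\geq 2-2t^2>1+t^2=\delta_K\|\bm{x}\|_2^2 .$$
The choice $t=\frac12$ shows that part (b) fails for general real signals.
The choice $t=0$ shows that it would fail if ``$K$-sparse'' meant ``at most $K$ non-zero entries''.

\section{Numerical Results}
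Table \ref{tab:bounds} evaluates the two failure bounds in the setting of \cite[Fig.~1(b)]{HLP}, where $g=6$.
The entries are computed from the formulas.
At $\delta_K=0.48$, for example, the original bound exceeds one, while Theorem \ref{thm:new} guarantees success with probability at least $0.997$.

\begin{table}[ht]
\centering
\caption{Failure bounds for $N=4000$, $M=1000$, and $K=100$, rounded to two significant digits.}
\label{tab:bounds}
\medskip
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$f$ & 3 & 4 & 5 & 6 & 7\\
$\delta_K$ & 0.24 & 0.36 & 0.48 & 0.60 & 0.72\\
\hline\hline
$B_f$ \cite{HLP} & 7.5 & 6.2 & 3.9 & 1.9 & 0.80\\
$B_f/g^{f-1}$ & 0.21 & 0.029 & 0.0030 & 0.00025 & 0.000017\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Works}
Once downsampling is written as a sum of blocks, the main theorem of \cite{HLP} follows from the pigeonhole principle and one union bound, with the failure probability divided by $g^{f-1}$.
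The proof uses only the random permutation and holds for any fixed signs.
A natural next step is to use the random signs as well, and to seek an equally short argument that captures cancellation among the $g$ inner products in Eq.~(\ref{eq:blocks}).

\end{document}
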